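# AN ELEMENTARY PROOF OF THE CLUSTER POINT THEOREM FOR THE INERTIAL STOCHASTIC PROJECTION AND CONTRACTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Qin proposed an inertial projection and contraction algorithm with a sampled line search for nonmonotone stochastic variational inequalities. We give a short, self-contained proof of their result that, almost surely, every cluster point of an infinite run is a solution. The assumptions are theirs: a Minty solution exists, the sampled operator and its Lipschitz modulus have finite second moments, and the inertial bounds and the inverse square roots of the batch sizes are summable. The only probabilistic estimate needed is the variance of a sample mean. No empirical process theory or martingale theorem is used. Their theorem also asserts that a run which stops has found an exact solution. We show that this clause is false and prove a corrected form.

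**Keywords.** Almost sure convergence; Line search; Minty condition; Projection and contraction method; Stochastic variational inequality.

## 1. Introduction

Let $X\subseteq\mathbb R^d$ be nonempty, closed and convex, and let $\Pi_X$ be the Euclidean projection onto $X$. Let $\xi$ be a random element of a measurable space $\Xi$, let $F:\mathbb R^d\times\Xi\to\mathbb R^d$, and put $G(x)=\mathbb E[F(x,\xi)]$. The stochastic variational inequality (SVI) is the problem

$$\text{find } x^*\in X \text{ such that } \langle G(x^*),x-x^*\rangle\ge0,\quad\forall x\in X. \tag{1.1}$$

We write $S(X,G)$ for its solution set. We write $M(X,G)$ for the set of Minty solutions, that is, of points $z\in X$ with $\langle G(x),x-z\rangle\ge0$ for all $x\in X$.

Stochastic approximation goes back to Robbins and Monro [1] and was applied to (1.1) by Jiang and Xu [2]. Iusem et al. [3] treated pseudomonotone problems by an extragradient method with growing batches and a known Lipschitz constant. In [4] they dispensed with this knowledge by running a line search on the batch average $\hat F_n$ of $F$. Liu and Qin [5] combined such a line search with the projection and contraction method [6, 7] and with inertia [8], and assumed $M(X,G)\neq\emptyset$ in place of any monotonicity. Their main theorem [5, Theorem 3.1] has two clauses: a run that stops ends at a solution, and the cluster points of an infinite run are almost surely (a.s.) solutions.

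The difficulty comes from the point

$$y_n=\Pi_X\big(w_n-\gamma_n\hat F_n(w_n)\big),$$

where $w_n$ is the extrapolated iterate. Both $y_n$ and the step size $\gamma_n$ depend on the current batch, so the error $\hat F_n(y_n)-G(y_n)$ is not a mean of independent centered terms. The proof in [5] quotes a bound for this error from [4], where it is derived from empirical process theory. The bound involves fourth moments [5, Lemma 2.5]. It is then combined with a martingale moment inequality and the Robbins–Siegmund theorem [9].

Two recent papers handle the same dependence by elementary means for other algorithms, and they are the closest precedents for our argument. Xiao et al. [10, Lemma 3.5] compare the trial point with a noise-free trial point built from the previous step size. Their analysis is carried out for a compact set, bounded variance and a deterministic Lipschitz modulus. It uses a periodically restarted line search, whose changes of step size can be counted. For stochastic minimization, Wang et al. [11] bound the sampling error over a deterministic finite set containing all possible step sizes, and use the Lipschitz continuity of the gradient error. (They attribute these two ideas to ChatGPT.) Neither analysis covers the setting of [5]. There the set and the variance may be unbounded, and the step size may change at every iteration and have infinitely many possible values.

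We also use noise-free trial points and a sum over step sizes. Our observation is that the error enters the descent inequality *multiplied by the step size*, and that the candidate step sizes $\mu,\mu\nu,\mu\nu^2,\dots$ have a finite sum. We can therefore add the weighted errors over all candidates, without knowing anything about which one is selected. After normalization by the size of the iterate, these errors are a.s. summable in $n$, and the rest of the proof is deterministic. The results are as follows.

(i) We prove the cluster point clause for the algorithm of [5], with its full range of parameters and under its stated assumptions. This includes the case in which only second moments are finite. The estimate quoted from [4] is replaced by the short Proposition 3.2, and the Robbins–Siegmund theorem by a telescoping sum.

(ii) The stopping clause is false as stated (Example 5.1). We prove that a terminal point solves the sampled problem, and we bound its true residual.

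(iii) For the iteration continued through its stopping test, the same estimates give the orders of convergence and oracle complexity stated in [5, Section 4], with different constants.

Section 2 contains the preliminaries and Section 3 the algorithm and the main proof. Section 4 treats rates and is not needed for the main theorem. Section 5 gives two examples, and Section 6 concludes.

## 2. Preliminaries

The natural residual of (1.1) is $\mathcal R(x)=\|x-\Pi_X(x-G(x))\|$. We use three textbook facts about projections [12].

**Lemma 2.1.** *Let $x,y\in\mathbb R^d$.*

*(i) If $y\in X$, then $\langle x-\Pi_X(x),\Pi_X(x)-y\rangle\ge0$.*

*(ii) $\|\Pi_X(x)-\Pi_X(y)\|\le\|x-y\|$.*

*(iii) For any $H:\mathbb R^d\to\mathbb R^d$ and $\gamma>0$, $x\in S(X,H)$ if and only if $x=\Pi_X(x-\gamma H(x))$.*

The following is [5, Assumption 2.1] in its weakest case, $p=2$, together with the measurability assumed in [5].

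**Assumption 2.1.** The operator $F$ is continuous in $x$ and measurable in $\xi$. Moreover:

(i) there is a measurable $\mathcal L:\Xi\to[1,\infty)$ such that, for almost every $\xi$, $\|F(x,\xi)-F(y,\xi)\|\le\mathcal L(\xi)\|x-y\|$ for all $x,y\in\mathbb R^d$;

(ii) $\mathbb E[\mathcal L(\xi)^2]<\infty$, and $\mathbb E\|F(x,\xi)\|^2<\infty$ for some, hence every, $x\in\mathbb R^d$.

In particular, $G$ is Lipschitz continuous with constant $L=\mathbb E[\mathcal L(\xi)]$. We also record a standard fact about real sequences.

**Lemma 2.2.** *Let $v_n,s_n\ge0$ and $q_n\ge1$ satisfy $v_{n+1}+s_n\le q_nv_n$ for $n\ge1$, and suppose that $Q=\prod_nq_n<\infty$. Then $\{v_n\}$ converges, $q_nv_n\le Qv_1$ for all $n$, and $\sum_ns_n\le Qv_1$.*

*Proof.* Let $Q_n=\prod_{i<n}q_i$, so that $Q_n\uparrow Q$. Then $v_{n+1}/Q_{n+1}+s_n/Q\le v_n/Q_n$. Thus $v_n/Q_n$ is nonincreasing, which gives the first two claims. Summing over $n$ gives the third. □

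## 3. The Algorithm and Its Convergence Analysis

Let $\xi_n^j$, for $n\ge1$ and $1\le j\le S_n$, be independent copies of $\xi$. Set

$$\hat F_n(x)=\frac1{S_n}\sum_{j=1}^{S_n}F(x,\xi_n^j),\qquad e_n(x)=\hat F_n(x)-G(x),\qquad L_n=\frac1{S_n}\sum_{j=1}^{S_n}\mathcal L(\xi_n^j).$$

After discarding a null set, every $\hat F_n$ is $L_n$-Lipschitz and every $e_n$ is $(L_n+L)$-Lipschitz.

**Algorithm 1** (Liu and Qin [5]).

*Step 1.* Fix $x_0,x_1\in\mathbb R^d$, positive numbers $\theta$ and $\zeta_n$, batch sizes $S_n\in\mathbb N$, and parameters $\mu,\nu,\lambda\in(0,1)$ and $0<\tau<\frac{2(1-\lambda)}{1+\lambda}$. Put $\Gamma=\{\mu\nu^k:k=0,1,\dots\}$ and $n=1$.

*Step 2.* Put $w_n=x_n+\eta_n(x_n-x_{n-1})$, where $\eta_n=\min\{\theta,\zeta_n/\|x_n-x_{n-1}\|\}$, with $\eta_n=\theta$ if $x_n=x_{n-1}$.

*Step 3.* Write $y_n(\gamma)=\Pi_X(w_n-\gamma\hat F_n(w_n))$. Let $\gamma_n$ be the largest $\gamma\in\Gamma$ with

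$$\gamma\|\hat F_n(w_n)-\hat F_n(y_n(\gamma))\|\le\lambda\|w_n-y_n(\gamma)\|, \tag{3.1}$$

and put $y_n=y_n(\gamma_n)$. Stop if $y_n=w_n$.

*Step 4.* Put $d_n=w_n-y_n-\gamma_n(\hat F_n(w_n)-\hat F_n(y_n))$. Stop if $d_n=0$.

*Step 5.* Put $x_{n+1}=w_n-\tau\beta_nd_n$, where $\beta_n=\sqrt{1-\lambda}\,\|w_n-y_n\|/\|d_n\|$. Increase $n$ by one and go to Step 2.

**Remark 3.1.** (i) Every $\gamma\le\lambda/L_n$ satisfies (3.1). Hence the line search terminates, and

$$1>\gamma_n\ge\min\{\mu,\lambda\nu/L_n\}\ge c/L_n,\qquad c:=\min\{\mu,\lambda\nu\}. \tag{3.2}$$

(ii) The accepted test (3.1) says that

$$\|d_n-(w_n-y_n)\|\le\lambda\|w_n-y_n\|. \tag{3.3}$$

Thus the two stopping tests are equivalent. When they hold, we continue the iteration with $\beta_n=1$ and $x_{n+1}=w_n$. This *continued sequence* is defined for all $n$ and agrees with Algorithm 1 for as long as the latter runs. We work with it throughout, and so never condition on the event that the run is infinite.

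**Assumption 3.1.** $M(X,G)\ne\emptyset$, $\sum_nS_n^{-1/2}<\infty$, and $\sum_n\zeta_n<\infty$.

Assumptions 2.1 and 3.1 are in force from now on. Fix $z\in M(X,G)$ and put

$$\rho(x)=\sqrt{1+\|x-z\|^2},\qquad \rho_n=\rho(w_n),\qquad K=\sqrt{\mathbb E\|F(z,\xi)\|^2+\mathbb E[\mathcal L(\xi)^2]}.$$

The function $\rho$ is $1$-Lipschitz and at least $1$, and $\|w_n-x_n\|\le\zeta_n$. Hence

$$\rho_n\le(1+\zeta_n)\rho(x_n). \tag{3.4}$$

From $\|F(x,\xi)\|\le\|F(z,\xi)\|+\mathcal L(\xi)\|x-z\|$ and the Cauchy–Schwarz inequality we get $\mathbb E\|F(x,\xi)\|^2\le K^2\rho(x)^2$. Averaging $S_n$ independent copies divides the variance by $S_n$. So, for every fixed $x$,

$$\|G(x)\|\le K\rho(x),\qquad \mathbb E\|e_n(x)\|^2\le\frac{K^2\rho(x)^2}{S_n},\qquad \mathbb E|L_n-L|^2\le\frac{K^2}{S_n}. \tag{3.5}$$

The first proposition is the usual projection and contraction inequality [6, 7] with an error term; compare [5, Proposition 3.1].

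**Proposition 3.1.** *Let*

$$\chi=\tau(1-\lambda)\Big(\frac{2(1-\lambda)}{1+\lambda}-\tau\Big)>0,\qquad \delta_n=\frac{\gamma_n\|e_n(y_n)\|\,\|y_n-z\|}{\rho_n^2}.$$

*Then, for all $n\ge1$,*

$$\rho(x_{n+1})^2+\chi\|w_n-y_n\|^2\le(1+4\delta_n)\rho_n^2. \tag{3.6}$$

*Proof.* Since $d_n-\gamma_n\hat F_n(y_n)=w_n-\gamma_n\hat F_n(w_n)-y_n$, Lemma 2.1(i) and $\langle G(y_n),y_n-z\rangle\ge0$ give

$$\langle d_n,y_n-z\rangle\ge\gamma_n\langle\hat F_n(y_n),y_n-z\rangle\ge\gamma_n\langle e_n(y_n),y_n-z\rangle\ge-\delta_n\rho_n^2.$$

By (3.3), $\langle d_n,w_n-y_n\rangle\ge(1-\lambda)\|w_n-y_n\|^2$. Therefore

$$\begin{aligned}\rho(x_{n+1})^2&=\rho_n^2-2\tau\beta_n\langle d_n,w_n-z\rangle+\tau^2(1-\lambda)\|w_n-y_n\|^2\\&\le(1+2\tau\beta_n\delta_n)\rho_n^2-\tau(1-\lambda)(2\beta_n-\tau)\|w_n-y_n\|^2.\end{aligned}$$

Finally, (3.3) gives $\frac{\sqrt{1-\lambda}}{1+\lambda}\le\beta_n\le\frac1{\sqrt{1-\lambda}}$, and these bounds also hold when $\beta_n=1$. Hence $\beta_n\ge\frac{1-\lambda}{1+\lambda}$ and $\tau\beta_n\le2$, which yields (3.6). □

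The next proposition handles the dependence of $y_n$ on the batch.

**Proposition 3.2.** *Almost surely, $L_n\to L$, $\|e_n(w_n)\|/\rho_n\to0$, and $\sum_n\delta_n<\infty$.*

*Proof.* For $\gamma\in\Gamma$, let $u_n(\gamma)=\Pi_X(w_n-\gamma G(w_n))$ be the noise-free trial point. Since $z\in X$, Lemma 2.1(ii) and (3.5) give

$$\rho(u_n(\gamma))\le\rho(w_n-\gamma G(w_n))\le(1+K)\rho_n.$$

Define

$$a_n=\frac{\|e_n(w_n)\|}{\rho_n},\qquad b_n=\sum_{\gamma\in\Gamma}\gamma\,\frac{\|e_n(u_n(\gamma))\|}{\rho_n}.$$

Let $\mathscr F_n$ be the $\sigma$-algebra generated by the first $n-1$ batches. The point $w_n$ and, for each fixed $\gamma$, the point $u_n(\gamma)$ are $\mathscr F_n$-measurable, while the $n$th batch is independent of $\mathscr F_n$. So (3.5) applies at these points conditionally on $\mathscr F_n$. As $\sum_{\gamma\in\Gamma}\gamma\le1/(1-\nu)$, we obtain

$$\mathbb E[a_n^2\mid\mathscr F_n]\le\frac{K^2}{S_n},\qquad \mathbb E[b_n\mid\mathscr F_n]\le\frac{K(1+K)}{(1-\nu)\sqrt{S_n}}. \tag{3.7}$$

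By (3.5), (3.7) and $\sum_nS_n^{-1/2}<\infty$, the nonnegative series

$$\sum_n\big(a_n+b_n+|L_n-L|\big) \tag{3.8}$$

has finite expectation, so it converges a.s. This proves the first two claims.

By Lemma 2.1(ii), $\|y_n-u_n(\gamma_n)\|\le a_n\rho_n$. Whichever step size is selected, $\gamma_n\|e_n(u_n(\gamma_n))\|$ is one term of the sum $b_n\rho_n$. Since $e_n$ is $(L_n+L)$-Lipschitz, it follows that

$$\|y_n-z\|\le(1+K+a_n)\rho_n,\qquad \gamma_n\|e_n(y_n)\|\le\big(b_n+(L_n+L)a_n\big)\rho_n. \tag{3.9}$$

Thus $\delta_n\le(1+K+a_n)(b_n+(L_n+L)a_n)$, which is summable whenever (3.8) converges. □

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold.*

*(i) If Algorithm 1 stops at the point $w_n$, then $w_n\in S(X,\hat F_n)$ and $\mathcal R(w_n)\le\|e_n(w_n)\|$.*

*(ii) Almost surely, the continued sequence $\{x_n\}$ is bounded and all its cluster points belong to $S(X,G)$. In particular, almost surely, Algorithm 1 either stops or generates a bounded infinite sequence whose cluster points all belong to $S(X,G)$.*

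*Proof.* (i) Here $y_n=w_n$. Lemma 2.1(iii) gives $w_n\in S(X,\hat F_n)$, and then $w_n=\Pi_X(w_n-\hat F_n(w_n))$. The residual bound follows from Lemma 2.1(ii).

(ii) Fix an outcome for which the conclusions of Proposition 3.2 hold. By (3.4) and (3.6),

$$\rho(x_{n+1})^2+\chi\|w_n-y_n\|^2\le(1+4\delta_n)(1+\zeta_n)^2\rho(x_n)^2.$$

Lemma 2.2 shows that $\rho(x_n)$ converges and that $w_n-y_n\to0$. Hence $\{x_n\}$ and $\{\rho_n\}$ are bounded, and so $e_n(w_n)\to0$. Also $w_n-x_n\to0$, and $\inf_n\gamma_n>0$ by (3.2).

Let $\hat x$ be a cluster point of $\{x_n\}$. Choose a subsequence along which $x_n\to\hat x$ and $\gamma_n\to\hat\gamma>0$. Along it, the identity

$$y_n=\Pi_X\big(w_n-\gamma_nG(w_n)-\gamma_ne_n(w_n)\big)$$

passes to the limit and gives $\hat x=\Pi_X(\hat x-\hat\gamma G(\hat x))$. By Lemma 2.1(iii), $\hat x\in S(X,G)$. □

**Remark 3.2.** Replacing $z$ by $z'$ changes $\rho$ by a factor of at most $1+\|z-z'\|$ in either direction. So the event that (3.8) converges does not depend on $z$, and on this event $\|x_n-z\|$ converges for every $z\in M(X,G)$. If $S(X,G)\subseteq M(X,G)$, as holds for pseudomonotone $G$, we may take $z$ to be a cluster point. In that case the whole sequence converges a.s. to a solution.

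## 4. Complexity Analysis and Rates

To obtain rates we take expectations in (3.6). We need one more known property of projections [12, Proposition 10.3.6], whose proof we include.

**Lemma 4.1.** *For $x\in\mathbb R^d$ and $\gamma\in(0,1]$, one has $\gamma\mathcal R(x)\le\|x-\Pi_X(x-\gamma G(x))\|$.*

*Proof.* Put $g=G(x)$, $p=x-\Pi_X(x-\gamma g)$ and $q=x-\Pi_X(x-g)$. Lemma 2.1(i) gives $\langle p-\gamma g,q-p\rangle\ge0$ and $\langle q-g,p-q\rangle\ge0$. Adding $\gamma$ times the second inequality to the first yields $\langle p-\gamma q,q-p\rangle\ge0$. By Cauchy–Schwarz, $(\|p\|-\gamma\|q\|)(\|p\|-\|q\|)\le0$. Hence $\|p\|\ge\gamma\|q\|$. □

**Theorem 4.1.** *Let Assumptions 2.1 and 3.1 hold, and let $\{x_n\}$ be the continued sequence. Put*

$$C=\frac{5(2+K)^3}{1-\nu},\qquad B=\rho(x_1)^2\prod_{n\ge1}\Big(1+\frac{4C}{\sqrt{S_n}}\Big)(1+\zeta_n)^2,$$

$$U=\frac{4L^2B}{c^2}\Big(\frac1\chi+K^2\sum_n\frac1{S_n}\Big)+2(2+L)^2\sum_n\zeta_n^2.$$

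*Then $\sup_{n\ge1}\mathbb E\|x_n-z\|^2\le B$ and $\sum_{n\ge1}\mathbb E[\mathcal R(x_n)^2]\le U<\infty$. Consequently, for $\varepsilon>0$, the first index $N_\varepsilon\ge1$ with $\mathbb E[\mathcal R(x_{N_\varepsilon})^2]\le\varepsilon$ satisfies $N_\varepsilon\le1+U/\varepsilon$.*

*Proof.* The product of the two bounds in (3.9) contains $L_na_n^2$, which need not be integrable. We therefore use a second bound on the error. By (3.1), $L\le K$ and the first bound in (3.9),

$$\gamma_n\|e_n(y_n)\|\le\|e_n(w_n)\|+(1+L)\|w_n-y_n\|\le(2+K)(2+K+a_n)\rho_n. \tag{4.1}$$

Split the factor $1+K+a_n$ in (3.9) into $1+K$ and $a_n$. Using the error bound (3.9) with the first part and (4.1) with the second, we get

$$\delta_n\le(1+K)\big(b_n+(L_n+L)a_n\big)+(2+K)(2+K+a_n)a_n.$$

Since $\mathbb E[(L_n+L)^2\mid\mathscr F_n]\le4K^2$, the estimates (3.7) and Cauchy–Schwarz give $\mathbb E[\delta_n\mid\mathscr F_n]\le C/\sqrt{S_n}$. Hence (3.4) and (3.6) imply

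$$\mathbb E[\rho(x_{n+1})^2]+\chi\,\mathbb E\|w_n-y_n\|^2\le\Big(1+\frac{4C}{\sqrt{S_n}}\Big)(1+\zeta_n)^2\,\mathbb E[\rho(x_n)^2].$$

These expectations are finite by induction. Lemma 2.2 and (3.4) yield

$$\mathbb E[\rho(x_n)^2]\le B,\qquad\mathbb E[\rho_n^2]\le B,\qquad\sum_n\mathbb E\|w_n-y_n\|^2\le B/\chi. \tag{4.2}$$

By Lemma 4.1,

$$\gamma_n\mathcal R(w_n)\le\|w_n-u_n(\gamma_n)\|\le\|w_n-y_n\|+a_n\rho_n.$$

By (3.2) and Jensen's inequality, $\mathbb E[\gamma_n^2\mid\mathscr F_n]\ge c^2/L^2$. Therefore

$$\frac{c^2}{L^2}\,\mathbb E[\mathcal R(w_n)^2]\le2\,\mathbb E\|w_n-y_n\|^2+\frac{2K^2B}{S_n}.$$

Since $\mathcal R$ is $(2+L)$-Lipschitz, $\mathcal R(x_n)^2\le2\mathcal R(w_n)^2+2(2+L)^2\zeta_n^2$. Summing over $n$ and using (4.2) gives the bound $U$. The first $N_\varepsilon-1$ terms of the series exceed $\varepsilon$, which proves the last claim. □

**Corollary 4.1.** *In Theorem 4.1, let $S_n=N\lceil(n+2)^{1+a}\rceil$ with $N\in\mathbb N$ and $a>1$. Then the expected number of evaluations of $F$ in the first $N_\varepsilon$ iterations is $O(\varepsilon^{-(2+a)})$ as $\varepsilon\downarrow0$.*

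*Proof.* If $\gamma_n=\mu\nu^{k_n}$, iteration $n$ uses at most $(k_n+2)S_n$ evaluations. By (3.2) and Jensen's inequality, $\mathbb E[k_n]\le\log_{1/\nu}(\mu L/c)$. Now sum over $n\le1+U/\varepsilon$. □

## 5. Examples

The first example shows that $S(X,\hat F_n)$ cannot be replaced by $S(X,G)$ in Theorem 3.1(i), even almost surely.

**Example 5.1.** Let $X=\mathbb R$ and $F(x,\xi)=x+\xi$, where $\xi=\pm1$ with equal probabilities. Assumption 2.1 holds with $\mathcal L\equiv1$. Here $G(x)=x$ and $S(X,G)=M(X,G)=\{0\}$. Take any admissible parameters and $x_0=x_1=1$, so that $w_1=1$. With probability $2^{-S_1}>0$, every sample in the first batch equals $-1$. Then $\hat F_1(w_1)=0$ and $y_1=w_1$, so Algorithm 1 stops at $1\notin S(X,G)$.

**Remark 5.1.** The argument for the stopping clause in [5] takes the conditional expectation, given $\mathscr F_n$, of the inequality $\langle\hat F_n(w_n),x-w_n\rangle\ge0$. This inequality is known only on the stopping event, which need not belong to $\mathscr F_n$. The argument is valid at a point $w$ where the stopping test holds for almost every batch: then $w\in X$, and taking expectations gives $w\in S(X,G)$. In general, Theorem 3.1(i), (3.7) and (4.2) give

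$$\mathbb E\big[\mathcal R(w_n)^2\,\mathbf 1_{\{y_n=w_n\}}\big]\le K^2B/S_n.$$

The second example satisfies our assumptions, but has neither finite fourth moments nor a finite set of possible step sizes.

**Example 5.2.** Let $X=\mathbb R$ and $F(x,\xi)=\xi x$, where $\xi$ has density $3t^{-4}$ on $[1,\infty)$. Then $G(x)=\frac32x$ and $M(X,G)=\{0\}$. The least Lipschitz modulus is $\mathcal L(\xi)=\xi$, with $\mathbb E[\xi^2]=3$ and $\mathbb E[\xi^4]=\infty$. Thus the constant $L_4$ in [5, Lemma 2.5] is infinite. For $w_n\ne0$, the test (3.1) reads $\gamma\le\lambda/L_n$. Since the random variable $L_n$ is unbounded, $\gamma_n$ has infinitely many possible values. Theorems 3.1 and 4.1 apply for all $\{S_n\}$ and $\{\zeta_n\}$ satisfying Assumption 3.1.

## 6. Conclusion

Under Assumptions 2.1 and 3.1, the cluster point theorem of Liu and Qin follows from the projection and contraction inequality, the variance of a sample mean, and a geometric series over the candidate step sizes. The same estimates give a mean-square residual rate for the continued sequence. A run that stops has solved the sampled problem, but it need not have solved (1.1).
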